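# Well-Posed Continuous Symmetric Optimization Problems Form a Trivial Bundle over the Orbit Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a continuous involution of a complete metric space $X$. Consider the continuous $T$-invariant functions on $X$ that are bounded from below, with the uniform distance. Those whose minimization problem is ill-posed are known to form a σ-porous set. We determine the topological type of the remaining set. The well-posed problems at distance less than $r$ from any given function $f$ of the class form a space homeomorphic to the product of $\{f<\inf f+2r\}/T$ and the Banach space of bounded continuous invariant functions. The homeomorphism turns the solution map into the projection. No compactness, separability or homogeneity of $X$ is assumed. We deduce when these spaces are Hilbert manifolds, and when one of the two minimizers can be chosen continuously. For lower semi-continuous functions the product structure fails in general, and we determine the homotopy type.

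**Keywords:** involution; orbit space; porous set; solution map; trivial bundle; well-posed problem

## 1. Introduction

Let $X$ be a complete metric space and let $T:X\to X$ be a continuous map whose square is the identity. We consider the problems

$$f(x)\to\min,\quad x\in X,\qquad\text{where } f\circ T=f .$$

Motivated by questions from crystallography [1], Zaslavski proved that a generic problem of this kind is solvable [2]. He then showed that the ill-posed problems form a σ-porous set [3]. A well-posed problem has a single orbit $\{x_f,T(x_f)\}$ of minimizers.

The notation invites a question. Can the label $x_f$ be assigned continuously, or can a loop of well-posed problems exchange the two solutions? More generally, *what space do the well-posed symmetric problems form?* Porosity does not decide this. For example, if $X$ has no isolated points, then $\max\{f,\inf f+t\}$ is ill-posed for every continuous $f$ and every $t>0$. So any continuous family of such problems can be pushed into the σ-porous set by an arbitrarily small deformation.

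We answer the question completely for continuous objective functions. For bounded functions the answer is

$$\{\text{well-posed symmetric problems}\}\ \cong\ (X/T)\times\{\text{all symmetric problems}\},$$

where the first coordinate is the solution. A similar formula holds in every ball of the space of problems, with a sublevel set of the center in place of $X$. For instance, the well-posed even functions on the sphere $S^n$, $n\ge1$, form a copy of $\mathbb{RP}^n\times\ell_2$. Exactly $n+1$ continuous branches are needed to choose a minimizer for all of them.

Earlier work on well-posedness concerns the size of the set of well-posed problems. See [4–6] for Baire category, [7] for porosity, [8] for a survey and [9] for recent developments. The closest results are those of Čoban, Kenderov and Revalski [4–6]. They showed that the set-valued solution map on the bounded continuous functions is open, and they used its continuity properties to relate generic well-posedness to the topology of the underlying space. We have not found the topological type of the well-posed set in the literature, even when $T$ is the identity.

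The problems with a given solution form a convex set, so a homotopy equivalence is easy to obtain. The product structure is harder. The space $X$ may have no homeomorphisms that move one solution to another. The fibers are not closed, and their geometry differs over isolated and non-isolated points. Toruńczyk and West [10] developed recognition criteria for bundles with Hilbert cube manifold fibers, but our fibers are in general neither locally compact nor separable. We therefore construct the trivialization directly. We use Toruńczyk's theorems on Hilbert space topology [11,12] and a parametrized form of the infinite repetition argument of Eilenberg and Pełczyński (see [13]).

## 2. The Main Results

Throughout, $(X,\rho)$ is a nonempty complete metric space and $T$ is a continuous involution of $X$, possibly the identity. We use the notation of [3]. Thus $\mathcal M_l$ is the set of lower semi-continuous functions $X\to\mathbb R\cup\{\infty\}$ that are bounded from below and not identically $\infty$. Its $T$-invariant members form $\mathcal M_{l,T}$, and the finite continuous members of $\mathcal M_{l,T}$ form $\mathcal M_{c,T}$. Put

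$$\tilde d(f,g)=\sup_{x\in X}|f(x)-g(x)|,\qquad d=\tilde d/(1+\tilde d),$$

with the conventions $\infty-\infty=0$ and $\infty/\infty=1$.

A set in a metric space is *porous* if there are $\alpha,r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ that misses the set. A countable union of porous sets is *σ-porous*.

Following [3], we call $f\in\mathcal M_{l,T}$ *well-posed* if its minimizers form one orbit $O=\{x_f,T(x_f)\}$ and, for each $\epsilon>0$, there is $\delta>0$ with the following property. If $g\in\mathcal M_l$, $\tilde d(f,g)\le\delta$ and $g(z)\le\inf g+\delta$, then

$$|g(z)-\inf f|\le\epsilon,\qquad\min\{\rho(z,O),\rho(T(z),O)\}\le\epsilon .$$

Let $\mathcal W_l$ and $\mathcal W_c$ be the sets of well-posed members of $\mathcal M_{l,T}$ and $\mathcal M_{c,T}$.

Let $Y=X/T$ be the orbit space and $q:X\to Y$ the quotient map. We regard invariant functions as functions on $Y$. The *solution map* is

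$$s:\mathcal W_l\to Y,\qquad s(f)=q(x_f).$$

Let $E$ be the Banach space of bounded continuous functions on $Y$ with the supremum norm. For $0<r\le\infty$ put

$$\mathcal W_c(f,r)=\{h\in\mathcal W_c:\tilde d(h,f)<r\},\qquad Y(f,r)=\{y\in Y:f(y)<\inf f+2r\},$$

and define $\mathcal W_l(f,r)$ in the same way. The sets $\mathcal W_c(f,\infty)$ partition $\mathcal W_c$ into open pieces, and $\mathcal W_c(0,\infty)$ is the set of its bounded members.

**Theorem 1.** *For every $f\in\mathcal M_{c,T}$ and every $r\in(0,\infty]$, there is a homeomorphism*

$$\Phi:\mathcal W_c(f,r)\to Y(f,r)\times E$$

*whose first coordinate is the solution map $s$.*

There is no such theorem for $\mathcal M_{l,T}$ if $Y$ has a non-isolated point $y$. Indeed, $s$ is constant near the function that equals $0$ at $y$ and $1$ elsewhere, so $s$ is not open. The homotopy type can still be found.

**Theorem 2.** *For every $f\in\mathcal M_{l,T}$ and every $r\in(0,\infty]$, the map $h\mapsto(s(h),\,\inf f+2\tilde d(h,f))$ is a homotopy equivalence from $\mathcal W_l(f,r)$ to*

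$$\{(y,t)\in Y\times\mathbb R:\ f(y)\le t<\inf f+2r\}.$$

We state four consequences of Theorem 1. As usual, AR and ANR stand for absolute retract and absolute neighborhood retract for metrizable spaces.

**Corollary 1.** *Let $X$ be infinite, $f\in\mathcal M_{c,T}$ and $r\in(0,\infty]$. The space $\mathcal W_c(f,r)$ is homeomorphic to a Hilbert space if and only if $Y(f,r)$ is an AR. It is a Hilbert manifold if and only if $Y(f,r)$ is an ANR.*

A *branch* on a set $\mathcal U\subset\mathcal W_c$ is a continuous map $\mathcal U\to X$ that assigns to each function one of its minimizers.

**Corollary 2.** *The space $\mathcal W_c(f,r)$ is covered by $k$ relatively open sets admitting branches if and only if $Y(f,r)$ is covered by $k$ open sets over which $q$ has continuous sections. For the antipodal map of $S^n$, $n\ge1$, we have $\mathcal W_c\cong\mathbb{RP}^n\times\ell_2$, and the least such $k$ for $\mathcal W_c$ is $n+1$.*

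The next corollary shows that this obstruction disappears once a porous set is discarded.

**Corollary 3.** *Let $f\in\mathcal M_{c,T}$ and $0<r<\infty$. For every nonempty open $V\subset Y(f,r/3)$, there is $g\in\mathcal M_{c,T}$ such that $\tilde d(f,g)\le2r/3$ and $\mathcal W_c(g,r/3)\cong V\times E$, with first coordinate $s$. Moreover, there is a porous subset $\mathcal C$ of $(\mathcal M_{c,T},d)$ such that $\mathcal W_c\setminus\mathcal C$ admits a branch.*

Finally, the position of the well-posed set near an ill-posed problem records the solutions of that problem. We write $\check H^*$ for Čech cohomology with integer coefficients.

**Corollary 4.** *If $X$ is compact, then for every $f\in\mathcal M_{c,T}$,*

$$\varinjlim_{r\to0}\check H^*(\mathcal W_c(f,r))\cong\check H^*\big((\operatorname{argmin}f)/T\big).$$

*If $X$ is the closed unit ball of $\mathbb R^n$, $n\ge1$, and $T(x)=-x$, then both $\mathcal M_{c,T}$ and $\mathcal W_c$ are homeomorphic to $\ell_2$. The pairs $(\mathcal M_{c,T},\mathcal W_c)$ for different $n$ are not homeomorphic.*

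## 3. Auxiliary Results

Write $\operatorname{dens}A$ for the least cardinality of a dense subset of $A$. We use two theorems of Toruńczyk.

**(T1)** [12] Infinite-dimensional Fréchet spaces of the same density are homeomorphic.

**(T2)** [11] Let $L$ be an infinite-dimensional Hilbert space, and let $A$ be completely metrizable with $\operatorname{dens}A\le\operatorname{dens}L$. If $A$ is an AR, then $A\times L\cong L$. If $A$ is an ANR, then $A\times L$ is a manifold modeled on $L$.

The metric $\rho_T(x,x')=\max\{\rho(x,x'),\rho(T(x),T(x'))\}$ is complete, gives the topology of $X$, and makes $T$ an isometry. Hence

$$\hat\rho(q(x),q(x'))=\min\{1,\rho_T(x,x'),\rho_T(x,T(x'))\}$$

is a complete metric giving the topology of $Y$. We denote its open balls by $B(y,\epsilon)$ and put $F(y,\epsilon)=Y\setminus B(y,\epsilon)$.

**Lemma 1.** *A function $f\in\mathcal M_{l,T}$ is well-posed with $s(f)=y$ if and only if*

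$$f(y)=\inf f<\inf_F f\quad\text{for every nonempty closed }F\subset Y\setminus\{y\}. \tag{1}$$

*The map $s$ is continuous.*

**Proof.** Condition (1) says that $y$ is a minimizer to which every minimizing sequence in $Y$ converges. It follows from well-posedness by taking $g=f$ and using the continuity of $q$.

Conversely, assume (1). If $\tilde d(f,g)\le\delta$ and $g(z)\le\inf g+\delta$, then $|g(z)-\inf f|\le2\delta$ and $f(z)\le\inf f+3\delta$. Given $\epsilon\in(0,1)$, for small $\delta$ this forces $\hat\rho(q(z),y)<\epsilon$, and hence $\rho(z,q^{-1}(y))<\epsilon$. So $f$ is well-posed. Taking $z$ to be a minimizer of $g\in\mathcal W_l$ shows that $s$ is continuous. □

For spaces equipped with maps to $Y$, the symbol $\cong_Y$ denotes a homeomorphism that commutes with these maps. A product is mapped to $Y$ through its first factor. Put

$$\mathcal P=\{g\in E\cap\mathcal W_c:\ \inf g=0\},$$

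equipped with $s$. Thus a function $g\in E$ lies in $\mathcal P$ and has solution $y$ exactly when $g(y)=0$ and $g$ has a positive lower bound on each closed set that misses $y$.

**Lemma 2.** *For $f\in\mathcal M_{c,T}$ and $0<r\le\infty$,*

$$\mathcal W_c(f,r)\cong_Y\{g\in\mathcal P:s(g)\in Y(f,r)\}\times\mathbb R .$$

**Proof.** We may assume that $\inf f=0$. For $h\in\mathcal W_c(f,r)$ write $y=s(h)$ and $c=\inf h$.

First let $r=\infty$. We use the mutually inverse formulas

$$g=e^{h-f-c}-e^{-f},\qquad h=f+c+\log(g+e^{-f}). \tag{2}$$

Given $h$, we have $g=e^{h-f-c}(1-e^{c-h})$ with $h-f$ bounded. So $g\in\mathcal P$ and $s(g)=y$.

Conversely, let $g\in\mathcal P$ and $c\in\mathbb R$. Since $f$ is bounded near $s(g)$, the function $g+e^{-f}$ has a positive lower bound, and so $h-f$ is bounded. Also $h-c=\log(1+ge^f)$ vanishes at $s(g)$ and is at least $\log(1+g)$. Thus $h$ is well-posed, with solution $s(g)$ and minimum $c$. Both formulas in (2) are continuous for the uniform distance.

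Now let $r<\infty$. Then

$$f(y)-r<c<r. \tag{3}$$

Put $w_c=\min\{2r,f+r-c\}$. This function depends continuously on $c$ as an element of $E$, and $r-c\le w_c\le2r$. Define $v$ by

$$h=\max\{f-r,c\}+w_cv=f+r-w_c(1-v). \tag{4}$$

With $\epsilon=r-\tilde d(h,f)$ we have

$$v(y)=0,\qquad w_cv\ge\min\{\epsilon,h-c\},\qquad 1-v\ge\epsilon/(2r).$$

Hence $v\in\mathcal P$, $s(v)=y$ and $\|v\|<1$.

Conversely, let $v$ have these three properties, let $c$ satisfy (3), and define $h$ by (4). Then $h(y)=c$ and $h\ge c+(r-c)v$, so $h$ satisfies (1). Moreover,

$$f+r-h\ge(r-c)(1-\|v\|),\qquad h-f+r\ge\max\{c-f+r,(r-c)v\}.$$

In the last maximum, the first term has a positive lower bound on some neighborhood of $y$, and the second has one outside that neighborhood. Therefore $\tilde d(h,f)<r$.

By (4), the correspondence $h\leftrightarrow(v,c)$ is continuous in both directions. The map $v\mapsto v/(1-v)$ is a homeomorphism of $\{v\in\mathcal P:\|v\|<1\}$ onto $\mathcal P$ that preserves $s$. Finally, the interval (3) is nonempty exactly when $y\in Y(f,r)$, and its endpoints are continuous in $y$. Rescaling it to $(0,1)\cong\mathbb R$ completes the proof. □

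For the rest of this section, $Y$ is infinite. We first compare $\mathcal P$ with a family of linear spaces.

For $n\ge0$, let $\chi_n(t)=\cos\big(\frac\pi2(n+\log_2t)\big)$ on $[2^{-n-1},2^{-n+1}]$, and let $\chi_n(t)=0$ for all other $t\ge0$. Put $\phi_n^y=\chi_n(\hat\rho(\cdot,y))$. The map $y\mapsto\phi_n^y\in E$ is continuous, and

$$\sum_n(\phi_n^y)^2=1,\qquad\max_n\phi_n^y\ge2^{-1/2}\qquad\text{on }Y\setminus\{y\}. \tag{5}$$

Let $\mathcal E$ be the set of pairs $(y,u)$, where $u$ is a continuous function on $Y\setminus\{y\}$ that is bounded on each $F(y,\epsilon)$. Let $H=\prod_{n\ge0}E$. We give $\mathcal E$ the topology induced by the injection

$$(y,u)\mapsto\big(y,(\phi_n^yu)_{n\ge0}\big)\in Y\times H, \tag{6}$$

where $\phi_n^yu$ is extended by zero at $y$.

By (5), $u=\sum_n\phi_n^y(\phi_n^yu)$, and only finitely many terms are nonzero on $F(y,\epsilon)$. It follows that $(y_k,u_k)\to(y,u)$ if and only if $y_k\to y$ and $u_k\to u$ uniformly on each $F(y,\epsilon)$. Here $u_k$ is defined on that set for all large $k$.

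**Lemma 3.** $\mathcal E\times H^{\mathbb N}\cong_Y Y\times H^{\mathbb N}$.

**Proof.** Define linear operators $P_y$ on $H$ by

$$(P_yv)_n=\phi_n^y\sum_{|m-n|\le1}\phi_m^yv_m .$$

The map $(y,v)\mapsto P_yv$ is continuous. By (5), $P_y$ is a projection, and (6) identifies $\mathcal E$ with $\{(y,v):P_yv=v\}$.

Given $v^0$ in the range of $P_y$ and $v^1,v^2,\ldots\in H$, put

$$w^j=P_yv^{j-1}+(I-P_y)v^j,\qquad j\ge1 .$$

The inverse map is given by $v^0=P_yw^1$ and $v^j=P_yw^{j+1}+(I-P_y)w^j$. Both maps are jointly continuous in all the variables. □

A member of $\mathcal P$ must be small near its solution, whereas a member of $\mathcal E$ is unrestricted near $y$. The next lemma removes this difference by making a rate of decay an independent variable. Let $Q$ be the set of strictly positive null sequences $(m_n)_{n\ge0}$ with the supremum metric.

**Lemma 4.** $\mathcal P\times Q\cong_Y\mathcal E\times Q$.

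**Proof.** For $g\in\mathcal P$ put $p_n(g)=\|\phi_n^{s(g)}g\|$. Each $p_n$ is continuous. If $g'\in\mathcal P$ and $\hat\rho(s(g'),s(g))<2^{-N}$, then

$$\sup_{n\ge N}p_n(g')\le\|g'-g\|+\sup_{B(s(g),2^{-N+2})}g .$$

Since $g$ is continuous and vanishes at $s(g)$, it follows that $p=(p_n)$ maps $\mathcal P$ continuously into $c_0$. Therefore $(g,t)\mapsto(g,t+p(g))$ is a homeomorphism of $\mathcal P\times Q$ onto

$$\mathcal Z=\{(g,m)\in\mathcal P\times Q:\ p_n(g)<m_n\text{ for all }n\}.$$

For $y\in Y$ and $m\in Q$, define $W_{y,m}=\max_n\phi_n^y/m_n$ on $Y\setminus\{y\}$. On each $F(y,\epsilon)$ this maximum involves finitely many indices. So on that set the function is continuous, lies between two positive constants, and changes uniformly little when $(y,m)$ changes little.

Let $(g,m)\in\mathcal Z$ and $y=s(g)$. On each $F(y,\epsilon)$, the values of $gW_{y,m}$ lie in a compact subinterval of $(0,1)$. Hence the formula

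$$u=\log\frac{gW_{y,m}}{1-gW_{y,m}}$$

defines a continuous map $(g,m)\mapsto((y,u),m)$ from $\mathcal Z$ to $\mathcal E\times Q$.

To invert it, take $((y,u),m)\in\mathcal E\times Q$ and put

$$g(y)=0,\qquad g=\frac{e^u}{(1+e^u)W_{y,m}}\quad\text{on }Y\setminus\{y\}.$$

By (5),

$$0\le g\le\sqrt2\,\sup_{n\ge N}m_n\quad\text{on }B(y,2^{-N}). \tag{7}$$

So $g$ is continuous at $y$. On each $F(y,\epsilon)$, the function $g$ lies between positive constants and $\sup gW_{y,m}<1$. Thus $g\in\mathcal P$, $s(g)=y$ and $(g,m)\in\mathcal Z$.

It remains to prove that this inverse is continuous. Let $((y_k,u_k),m^k)\to((y,u),m)$, and let $g_k$ be the corresponding functions. For each $N$, we have $g_k\to g$ uniformly on $F(y,2^{-N-1})$. For large $k$, the complement of this set lies in $B(y_k,2^{-N})$. So (7) gives

$$\limsup_k\|g_k-g\|\le\sqrt2\,\sup_{n\ge N}m_n .$$

The right-hand side tends to zero as $N\to\infty$. □

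Lemmas 3 and 4 trivialize $\mathcal P$ after multiplication by auxiliary factors. To remove these factors, we will split off from $\mathcal P$ a Banach space as large as $E$. Its coordinates will be differences of values at pairs of points.

A *block indexed by a nonempty set $I$* is a closed discrete set $D=\{z_i^+,z_i^-:i\in I\}\subset Y$ in which all the listed points are distinct.

**Lemma 5.** *There are a set $K$, equal to $\{1\}$ or $\mathbb N$, nonempty sets $I_k$ $(k\in K)$, and pairwise disjoint open sets $U_{kj}\subset Y$ $(k\in K,\ j=1,2)$ with the following properties.*

*(i) Each $U_{kj}$ contains a block $D_{kj}$ indexed by $I_k$.*

*(ii) If $K=\mathbb N$, there is $y_0\in Y$ with $U_{kj}\subset B(y_0,1/k)$ for all $k,j$.*

*(iii) The $c_0$-sum $G$ of the spaces $\ell_\infty(I_k)$, $k\in K$, is infinite-dimensional, and $\operatorname{dens}G\ge\operatorname{dens}E$.*

**Proof.** Put $\kappa=\operatorname{dens}Y$. Suppose first that $Y$ has a closed discrete subset of cardinality $\kappa$. Divide it into two blocks indexed by a set of cardinality $\kappa$, choose disjoint neighborhoods of them, and let $K=\{1\}$. Then $\operatorname{dens}G=2^\kappa\ge|E|$.

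Now suppose that there is no such subset. Call a set *separated* if the distances between its distinct points have a positive lower bound. Such a set is closed and discrete, so it has fewer than $\kappa$ points. Recall that the density of a metric space is the supremum of the cardinalities of its separated subsets.

Choose an increasing sequence of maximal $1/n$-separated subsets of $Y$, and let $\kappa_n$ be their cardinalities. Then $\kappa_n<\kappa=\sup_n\kappa_n$. Define the closed set

$$C=\{y:\operatorname{dens}B(y,\epsilon)=\kappa\text{ for all }\epsilon>0\}.$$

We claim that every sequence $(y_n)$ with $\operatorname{dens}B(y_n,1/n)>\kappa_n$ has a cluster point in $C$. Choose separated sets $A_n\subset B(y_n,1/n)$ with $|A_n|>\kappa_n$. If there were no cluster point, these balls would form a locally finite family. Then $\bigcup_nA_n$ would be closed and discrete of cardinality $\kappa$, which is excluded. So there is a cluster point. Every ball about it contains infinitely many of the balls $B(y_n,1/n)$, so it lies in $C$.

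The claim shows that $C$ is compact. It also shows that, for any closed set $F$ disjoint from $C$, there is $n$ with $\operatorname{dens}B(y,1/n)\le\kappa_n$ for all $y\in F$. Fewer than $\kappa$ of these balls cover $F$, so $\operatorname{dens}F<\kappa$. In particular, $C\ne\emptyset$.

Let $E_C$ be the subspace of $E$ consisting of functions that vanish on $C$. The quotient $E/E_C$ is the space of continuous functions on $C$, and so it is separable. Since $C$ is compact, the functions that vanish outside one of the sets $F_n=\{y:\hat\rho(y,C)\ge1/n\}$ are dense in $E_C$. Each $F_n$ has density at most some $\kappa_k$. Therefore

$$\operatorname{dens}E\le\aleph_0+\sup_k2^{\kappa_k}. \tag{8}$$

Fix $y_0\in C$ and sets $I_k$ of cardinality $\kappa_k$. Since $2\kappa_k+1<\kappa$, every ball about $y_0$ contains a separated set of $2\kappa_k$ points other than $y_0$. Such a set has positive distance from $y_0$. We can thus choose $D_{11},D_{12},D_{21},\ldots$ successively, in disjoint open annuli $U_{kj}\subset B(y_0,1/k)$.

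The space $G$ is infinite-dimensional. For each $k$ it contains $2^{\kappa_k}$ points at mutual distance $1$. So (8) gives (iii). □

For a block $D$ indexed by $I$, define a bounded linear operator and an open subset of $\mathcal P$ by

$$\Delta:E\to\ell_\infty(I),\quad\Delta g=\big(g(z_i^+)-g(z_i^-)\big)_{i\in I},\qquad\mathcal P_D=\{g\in\mathcal P:s(g)\notin D\}.$$

**Lemma 6.** *Let $U$ be an open set containing the block $D$. The additive group $\ell_\infty(I)$ has a jointly continuous action $(b,g)\mapsto b*g$ on $\mathcal P_D$ such that:*

*(i) $s(b*g)=s(g)$, $\ \Delta(b*g)=\Delta g+b$, and $\|b*g-g\|\le\|b\|$;*

*(ii) $b*g=g$ outside $U$, and $(b*g)|_U$ depends only on $b$ and $g|_U$.*

**Proof.** Choose a discrete family of open neighborhoods $V_i^\pm\subset U$ of the points $z_i^\pm$. Choose continuous functions $\psi_i^\pm:Y\to[0,1]$ that equal $1$ at $z_i^\pm$ and vanish outside $V_i^\pm$.

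Let $\mathcal N=\mathcal P_D\cap\ker\Delta$. For $g\in\mathcal N$, put $\mu_i=g(z_i^+)=g(z_i^-)$. Since $D$ is closed and misses $s(g)$, we have $\inf_i\mu_i>0$. For $a\in\ell_\infty(I)$, define $h=R(g,a)$ on $V_i^\pm$ by

$$h=g+A\min\{g/\mu_i,1\},\qquad A=\max\{\pm a_i,0\}\,\psi_i^\pm, \tag{9}$$

and put $h=g$ elsewhere. Then $h\in E$, $h\ge g$ and $h(s(g))=0$. Hence $h\in\mathcal P_D$ and $s(h)=s(g)$. Evaluating at $z_i^\pm$ gives

$$a=\Delta h,\qquad\mu_i=\min\{h(z_i^+),h(z_i^-)\}. \tag{10}$$

Conversely, let $h\in\mathcal P_D$. Define $a$ and $\mu_i$ by (10), and put $\mu=\inf_i\mu_i>0$. Equation (9) has the unique solution

$$g=\max\Big\{\frac{\mu_ih}{\mu_i+A},\ h-A\Big\}\quad\text{on }V_i^\pm, \tag{11}$$

with $g=h$ elsewhere. This function is continuous, satisfies $\mu h/(\mu+\|a\|)\le g\le h$, and equals $\mu_i$ at $z_i^\pm$. So $g\in\mathcal N$ and $R(g,a)=h$.

When the data stay bounded and the $\mu_i$ stay away from zero, formulas (9) and (11) are uniformly continuous, with a modulus independent of $i$. Therefore $R:\mathcal N\times\ell_\infty(I)\to\mathcal P_D$ is a homeomorphism. Put $b*R(g,a)=R(g,a+b)$. Properties (i) and (ii) follow from (9)–(11). □

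## 4. Proof of Theorem 1

If $Y$ has $N<\infty$ points, then $\mathcal P\cong_YY\times(0,\infty)^{N-1}$ and $E=\mathbb R^N$. In this case the theorem follows from Lemma 2.

Let $Y$ be infinite. By Lemma 2 and (T1), it suffices to prove that $\mathcal P\cong_YY\times E$. We first show that

$$\mathcal P\cong_Y\mathcal P\times E. \tag{12}$$

Take the blocks and the space $G$ from Lemma 5. Let $\Delta_{kj}$ and $*_{kj}$ be the operator and the action associated with $D_{kj}\subset U_{kj}$. The formula

$$\pi(g)=(\Delta_{k1}g+\Delta_{k2}g)_{k\in K}$$

defines a bounded linear operator $\pi:E\to G$. When $K=\mathbb N$, its coordinates tend to zero because $g$ is continuous at $y_0$.

The action of a block is not defined when the solution lies in that block, which is why we have two blocks for each $k$. Choose continuous functions $\lambda_{k1},\lambda_{k2}:Y\to[0,1]$ with sum $1$, such that $\lambda_{kj}$ vanishes on a neighborhood of $D_{kj}$. For $b=(b_k)\in G$ and $g\in\mathcal P$, put

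$$e_{kj}(b,g)=\big(\lambda_{kj}(s(g))b_k\big)*_{kj}g-g$$

if $s(g)\notin D_{kj}$, and put $e_{kj}(b,g)=0$ otherwise. The map $e_{kj}:G\times\mathcal P\to E$ is continuous, since it is zero whenever $s(g)$ lies in that neighborhood. The function $e_{kj}(b,g)$ vanishes at $s(g)$ and outside $U_{kj}$, and its norm is at most $\|b_k\|$.

Define

$$b\cdot g=g+\sum_{k,j}e_{kj}(b,g). \tag{13}$$

The sets $U_{kj}$ are disjoint, so the terms with $k>N$ have a sum of norm at most $\sup_{k>N}\|b_k\|$. Hence (13) defines a continuous map $G\times\mathcal P\to E$.

We check that $b\cdot g$ lies in $\mathcal P$ and has the solution $y=s(g)$. Let $g_N$ be given by (13) with the sum restricted to $k\le N$. By Lemma 6(ii), $g_N$ is obtained from $g$ by finitely many successive block actions. So $g_N\in\mathcal P$ and $s(g_N)=y$. This settles the case $K=\{1\}$.

Let $K=\mathbb N$. The function $b\cdot g$ vanishes at $y$ and equals $g_N$ outside $O_N=\bigcup_{k>N,\,j}U_{kj}$. Let $F$ be a closed set that misses $y$.

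- If $y=y_0$, then $F$ misses $O_N$ for large $N$.
- If $y\ne y_0$, then $g(y_0)>0$, and for large $N$ we have
$$b\cdot g\ge g-\sup_{k>N}\|b_k\|\ge g(y_0)/2\quad\text{on }O_N .$$

In both cases $b\cdot g$ has a positive lower bound on $F$, as required.

Since the solution is preserved, so are the numbers $\lambda_{kj}(s(g))$. Applying Lemma 6 on each $U_{kj}$, we obtain

$$0\cdot g=g,\qquad b'\cdot(b\cdot g)=(b'+b)\cdot g,\qquad\pi(b\cdot g)=\pi(g)+b .$$

Put $\mathcal P_0=\mathcal P\cap\ker\pi$. The maps

$$g\mapsto\big((-\pi(g))\cdot g,\ \pi(g)\big),\qquad(g_0,b)\mapsto b\cdot g_0$$

are continuous and mutually inverse. So $\mathcal P\cong_Y\mathcal P_0\times G$. By Lemma 5(iii) and (T1), $G\cong G\times E$. This proves (12).

The set $Q$ is a convex $G_\delta$ subset of $c_0$. It is therefore separable and completely metrizable, and it is an AR by Dugundji's extension theorem. The Fréchet space $H^{\mathbb N}$ has the same density as $E$. Hence $Q\times H^{\mathbb N}\cong E$ by (T1) and (T2). Using (12), Lemma 4 and Lemma 3 in turn, we get

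$$\mathcal P\cong_Y\mathcal P\times Q\times H^{\mathbb N}\cong_Y\mathcal E\times Q\times H^{\mathbb N}\cong_YY\times Q\times H^{\mathbb N}\cong_YY\times E .$$

This completes the proof. □

## 5. Proof of Theorem 2

We may assume that $\inf f=0$. Let $Z=\{(y,t):f(y)\le t<2r\}$. For $h\in\mathcal W_l(f,r)$,

$$f(s(h))\le\inf h+\tilde d(h,f)\le2\tilde d(h,f).$$

So $\alpha(h)=(s(h),2\tilde d(h,f))$ defines a continuous map into $Z$.

For $(y,t)\in Z$, put $\eta(t)=\min\{1,(r-t/2)/2\}$ and

$$\beta(y,t)=\max\{f,t\}-t/2+\eta(t)\hat\rho(\cdot,y).$$

This function is lower semi-continuous, equals $t/2$ at $y$, and is at least $t/2+\eta(t)\hat\rho(\cdot,y)$. By Lemma 1 it is well-posed with solution $y$. Its distance from $f$ is at most $t/2+\eta(t)<r$. Thus $\beta$ is a continuous map $Z\to\mathcal W_l(f,r)$.

The functions $h$ and $\beta(\alpha(h))$ have the same solution and are finite exactly where $f$ is finite. Their convex combinations, extended by $\infty$ elsewhere, satisfy (1) and lie in $\mathcal W_l(f,r)$. These combinations give a homotopy from $\beta\circ\alpha$ to the identity.

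The map $\alpha\circ\beta$ preserves $y$, and the fibers of $Z$ over $Y$ are intervals. Linear interpolation in $t$ gives a homotopy from $\alpha\circ\beta$ to the identity. □

## 6. Proofs of the Corollaries

**Proof of Corollary 1.** The open set $Y(f,r)$ is completely metrizable. It embeds in $E$ by $y\mapsto\hat\rho(\cdot,y)$, so its density is at most that of $E$. Sufficiency follows from Theorem 1, (T1) and (T2). Conversely, Hilbert spaces are ARs, metrizable Hilbert manifolds are ANRs, and $Y(f,r)$ is a retract of $Y(f,r)\times E$. □

**Proof of Corollary 2.** Composing a local section of $q$ with $s$ gives a branch. Composing a branch with $y\mapsto\Phi^{-1}(y,0)$ gives a local section. This proves the first assertion.

For $S^n$, Theorem 1 and (T1) give $\mathcal W_c\cong\mathbb{RP}^n\times\ell_2$. The remaining count is the classical computation of the Schwarz genus. Sections exist over the $n+1$ sets $\{x_i\ne0\}$. Conversely, let $\tau_1,\ldots,\tau_k$ be sections over the members of an open cover, and let $(\theta_i)$ be a subordinate partition of unity. Then

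$$x\mapsto\big(\theta_i(q(x))\,\langle x,\tau_i(q(x))\rangle\big)_{i=1}^k,$$

with each coordinate extended by zero, is a continuous odd map $S^n\to\mathbb R^k\setminus\{0\}$. The Borsuk–Ulam theorem gives $k\ge n+1$. □

**Proof of Corollary 3.** Assume that $\inf f=0$ and put $t=2r/3$. Choose a continuous function $\psi:Y\to[0,1]$ that is positive exactly on $V$ and has supremum $1$. Put $g=\max\{f,t\}-t\psi$. Since $0\le f<t$ on $V$, we have

$$\tilde d(f,g)\le t,\qquad\inf g=0,\qquad Y(g,r/3)=V .$$

Theorem 1 gives the first assertion.

The map $q$ has a continuous section near each two-point orbit, and over any open set consisting of one-point orbits. So every nonempty open subset of $Y$ contains a nonempty open set with a section. A maximal disjoint family of such sets has a dense open union $Y'$, and $q$ has a section over $Y'$. Put $\mathcal C=\{h\in\mathcal W_c:s(h)\notin Y'\}$. Then $\mathcal W_c\setminus\mathcal C$ admits a branch.

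Given $f$ and $r\le1$, apply the first assertion to $V=Y'\cap Y(f,r/3)$. We have $d\le\tilde d$, and $\tilde d\le2d$ whenever $d\le1/2$. So the closed $d$-ball of radius $r/7$ about $g$ misses $\mathcal C$ and lies in the $d$-ball of radius $r$ about $f$. □

**Proof of Corollary 4.** By Theorem 1, the maps $s:\mathcal W_c(f,r)\to Y(f,r)$ are homotopy equivalences, and they commute with inclusions. By compactness, the sets $Y(f,r)$ form a neighborhood base of $(\operatorname{argmin}f)/T$. The formula follows from the continuity of Čech cohomology.

For the ball of $\mathbb R^n$, the orbit space $Y_n$ is the cone over $\mathbb{RP}^{n-1}$. It is a compact contractible polyhedron of dimension $n$, and hence an AR. So $\mathcal M_{c,T}$ and $\mathcal W_c$ are both homeomorphic to $\ell_2$.

A homeomorphism of pairs preserves the direct limit in the formula, since the limit may be taken over all neighborhoods of $f$. Let $1\le m<n$. Some continuous function on $Y_n$ has an $(n-1)$-sphere as its set of minimizers, and its limit is nonzero in degree $n-1$. On the other hand, for every closed $A\subset Y_m$ there is an exact sequence

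$$\check H^{n-1}(Y_m)\to\check H^{n-1}(A)\to\check H^n(Y_m,A).$$

The outer groups vanish, because $Y_m$ is contractible and $\dim Y_m<n$. So the limit vanishes in degree $n-1$ for every continuous function on $Y_m$, and the two pairs are not homeomorphic. □
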